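\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\degen}{\mathrel{\rightsquigarrow}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\adj}{adj}
\numberwithin{equation}{section}
\title{The Degree of Separation with a Fixed Shared Leg\\
and the Cost of Removing the Degeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for the separation in Proposition 2.1 of L\"u,
\emph{Polynomial Separation of a Shared Tensor Leg and Matrix
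Multiplication in Arbitrary Characteristic} (October 9, 2026).
That proposition uses $M+n-1$ copies to separate $M$ matched blocks
and attach an $n$-dimensional dot product to each. Its map on the
shared leg is constant, and its family has degree at most
$\min(M-1,n-1)$. We work over any algebraically closed field, keep
the shared-leg map constant, and ask for bounds valid for all blocks.
For $M,n\geq2$ the degree can be lowered to $\min(M-1,n-2)$.
This is exactly optimal if $n\geq4M^2$ or if $M$ is large for the
given $n$ and field. More generally, $M+n-2+q$ copies and degree
$L\geq1$ require $qL\geq\min(M/2,n/22)$. For fixed $n\geq3$,
degree $n-3$ requires $M+\Omega(\log M)$ copies. Separation by
arbitrary restrictions requires $M+\Omega(M^{1/p})$ copies in
characteristic $p>0$ when $n\geq3$, and $(3-o(1))M$ copies in every
characteristic when $n=M$.
\end{abstract}

\section{The question and its setting}

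A separation has two costs: the number of source copies, and the
degree of the family, which is paid when the parameter is removed
by interpolation. We ask how small the second can be when the first
is at or near the value obtained by L\"u~\cite{Lu}.

The notation is that of \cite{Lu}, and $F$ is algebraically closed.
For trilinear forms $A_h$ on $X\times Y_h\times Z_h$, $1\leq h\leq M$,
the matched sum $A=\sum_hA_h$ lives on
$X\times\bigoplus_hY_h\times\bigoplus_hZ_h$. The tensor $B_X(n)$
is the $n$-dimensional dot product between the last two legs.
We say that \emph{$\ell$ copies separate $(M,n)$ in degree $L$} if
every matched sum of $M$ blocks admits a degeneration
\begin{equation}\label{eq:goal}
 A^{\oplus\ell}\degen\bigoplus_{h=1}^M\bigl(A_h\otimes B_X(n)\bigr)
\end{equation}
of the following kind. The pullback map on the first leg has entries
in $F$, the other two have entries in $F[\eps,\eps^{-1}]$, and the
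resulting form is a polynomial in $\eps$ of degree at most $L$.
The maps may depend on $A$ and may mix the sectors.

Proposition 2.1 of \cite{Lu} says that $M+n-1$ copies separate
$(M,n)$ in degree $\min(M-1,n-1)$. The constant first map is a
feature of that construction, and it is a hypothesis of our degree
bounds: they do not cover first maps depending on $\eps$. For $L=0$
the hypothesis is vacuous, since we may set $\eps=1$. Separation in
degree $0$ is thus separation by arbitrary restrictions.

The problem originates in OpenAI's proof of $\omega\leq9/4$, which
uses $5M$ copies for $n=M$ \cite[Proposition 3.1]{OAI}.
Uzna\'nski \cite[Appendix C]{Uz} uses $2M$, and the count $2M-1$ also
appears in \cite[Proposition 3.5]{ABZ} and \cite[Section 3]{DLSW}.
The families in \cite{Uz,ABZ} put weights on the shared leg and
have degree quadratic in $M$. Our degree is usually called the error
degree; see \cite{GKO} for upper bounds on it for border rank.
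We know of no earlier lower bound for the degree of \eqref{eq:goal}.
The closest results in degree $0$ concern codes with disjoint
recovery sets \cite{KT,RV}, and Section~\ref{sec:exact} builds on them.
None of our bounds affects the exponent $9/4$.

\section{Separation with a reserved copy}

\begin{proposition}\label{prop:upper}
For $n\geq2$, $M+n-1$ copies separate $(M,n)$ in degree
$\min(M-1,n-2)$.
\end{proposition}

\begin{proof}
Each block takes one coordinate of its dot product directly from
one copy, and runs the construction of \cite{Lu} on the others.
Put $\ell=M+n-1$ and choose distinct $b_1,\ldots,b_\ell\in F$.
Identify $\bigoplus_hX$ with $X\otimes F[t]_{<M}$ by evaluation at
$b_1,\ldots,b_M$. Send $x\otimes f$ to $f(b_i)x$ in copy $i$.

Write the dot-product space as $F\oplus J$, where $J=F[u]/(u^{n-1})$.
Fix $h$, and let $\lambda_i$, $i\ne h$, be the Lagrange polynomials
for the nodes other than $b_h$. For $y\in Y_h$ and $z\in Z_h$, send
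$y\otimes(\xi,j)$ and $z\otimes(\zeta,\varphi)$ to $\xi y$ and
$\zeta z$ in copy $h$, and to
\[
 j\bigl((b_i-b_h)/\eps\bigr)\,y,\qquad
 \varphi\bigl(\lambda_i(b_h+\eps u)\bigr)\,z
\]
in copy $i\ne h$. Here $j$ is represented in degree at most $n-2$.
The polynomial $f(t)j((t-b_h)/\eps)$ has degree at most $\ell-2$,
so it equals its interpolant. The pullback is therefore
\[
 A_h(x,y,z)\Bigl(f(b_h)\xi\zeta+
 \varphi\bigl(f(b_h+\eps u)j\bigr)\Bigr)
\]
on sector $h$, and zero across sectors. This has the stated degree
and the required constant term.
\end{proof}

\section{The reduction to a linear code}

The maps above act on $X$, $Y_h$ and $Z_h$ by scalars. We show that
lower bounds need only be proved for such maps.

\begin{proposition}[Scalar form]\label{prop:scalar}
Suppose that $\ell$ copies separate $(M,n)$ in degree $L$, and let
$\Sigma\subset F^\times$ be finite. There are $c_1,\ldots,c_M\in F^\ell$
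and $n\times n$ matrices $\Phi_{hg}$ over $F[\eps]$, of degree at most
$L$ and with $\Phi_{hg}(0)=\delta_{hg}I$, such that the system
\begin{equation}\label{eq:scalar}
 \sum_{i=1}^\ell c_{gi}R_{hi}=\Phi_{hg},\qquad \rk R_{hi}\leq1
 \qquad(1\leq g,h\leq M)
\end{equation}
has a solution over a finite extension $K$ of $F(\eps)$, and also
has a solution over $F$ at each $\eps=s\in\Sigma$.
\end{proposition}

\begin{proof}
We first obtain the solutions at the points of $\Sigma$, which we
may enlarge. A function $\psi$ on $\Sigma\cup\{0\}$ comes from a
polynomial of degree at most $L$ exactly when it satisfies certain
linear equations $\sum_s\lambda_{ks}\psi(s)=0$. So we need scalars
$c_{gi},u_{hais},v_{hbis}$ with
\begin{equation}\label{eq:trilinear}
 \lambda_{k0}\delta_{hg}\delta_{ab}
 +\sum_{s\in\Sigma}\sum_i\lambda_{ks}\,c_{gi}u_{hais}v_{hbis}=0
\end{equation}
for all $k,g,h$ and $1\leq a,b\leq n$. Let $E$ be the number of
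these equations, and suppose that they have no solution.

Take $X=Y_h=Z_h=F^N$. The three maps of a degeneration, evaluated
on $\Sigma$, consist of $N\times N$ blocks $\alpha_{gi}$,
$\beta^{h'}_{hais}$ and $\gamma^{h'}_{hbis}$. For instance,
$\beta^{h'}_{hais}$ maps the $a$th copy of $Y_h$ in the target to
$Y_{h'}$ in source copy $i$. The number $T$ of blocks is independent
of $N$. For fixed blocks, the interpolation equations are linear
conditions on $(A_1,\ldots,A_M)$. In the one indexed by $k,g,h,a,b$,
the form $A_h$ is composed with the operator
\[
 \mathcal L=\lambda_{k0}\delta_{hg}\delta_{ab}I
 +\sum_{s\in\Sigma}\sum_i\lambda_{ks}\,
 \alpha_{gi}\otimes\beta^h_{hais}\otimes\gamma^h_{hbis}.
\]

Put $m=\lfloor N/(T+1)\rfloor$. Choose successively
$x_1,\ldots,x_m\in F^N$ and functionals $f_1,\ldots,f_m$ with
$f_\mu(x_\mu)=1$ and $f_\mu(Bx_\nu)=0$ whenever $\nu<\mu$ and $B$
is a block or the identity. At each step fewer than $N$ vectors
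have to be annihilated, so this is possible. Compress $\mathcal L$
using the threefold tensor products of the $x_\mu$ and the $f_\mu$.
The resulting $m^3\times m^3$ matrix is triangular in lexicographic
order. Its diagonal entry at $(\mu,\nu,\rho)$ is the left side of
\eqref{eq:trilinear} for
\[
 c_{gi}=f_\mu(\alpha_{gi}x_\mu),\qquad
 u_{hais}=f_\nu(\beta^h_{hais}x_\nu),\qquad
 v_{hbis}=f_\rho(\gamma^h_{hbis}x_\rho).
\]
Every triple violates some equation, so some $\mathcal L$ has rank
at least $m^3/E$. Hence the variety of pairs consisting of a choice
of blocks and a tuple $(A_h)$ satisfying the conditions has dimension
at most $TN^2+MN^3-m^3/E$. For large $N$ this is less than $MN^3$.
Then some matched sum is not separated, a contradiction.

Finally, the set of $(c,\Phi,s)$ for which \eqref{eq:scalar} is
solvable at $\eps=s$ is constructible. Its finite fibers over
$(c,\Phi)$ therefore have bounded size. Taking $\Sigma$ larger than
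this bound, we get solutions at infinitely many $s$. The ideal of
the system then contains no nonzero polynomial in $\eps$ alone, and
the Nullstellensatz gives a solution over a finite extension of $F(\eps)$.
\end{proof}

The $c_g$ are independent, as one sees by setting $\eps=0$ in a
relation among the $\Phi_{hg}$. Let $C\subset F^\ell$ be their span,
let $\phi_h$ be its coordinate functionals, and put $W=C^\perp$.
For $c\in C$, the matrix $\Phi_h(c)=\sum_ic(i)R_{hi}$ is polynomial
of degree at most $L$, with constant term $\phi_h(c)I$. It is
invertible over $K$ when $\phi_h(c)\ne0$. Thus every nonzero word
has weight $\wt(c)\geq n$. Any $\ell-n+1$ coordinates therefore have
rank $M$ on $C$, and we can write
\[
 \ell=M+n-2+q,\qquad q\geq1.
\]
We also have
\begin{equation}\label{eq:sylvester}
 \rk\Phi_h(c)\geq n-2(\ell-n)\qquad(0\ne c\in C).
\end{equation}
Indeed, factoring the $R_{hi}$ exhibits $\Phi_h(c)$ as the restriction
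of the diagonal form $c$ on $K^\ell$ to two subspaces. Both have
dimension $n$, since $\phi_h\ne0$.

\section{The comparison of degree and copies}

Vectors in $F^\ell$ and $K^\ell$ are multiplied coordinatewise,
and a dot denotes the standard pairing.

\begin{proposition}[Degree against copies]\label{prop:tradeoff}
Suppose that $M+n-2+q$ copies separate $(M,n)$ in degree $L$.
For every integer $d\geq2$ with $d>L$ and $dq<M$,
\begin{equation}\label{eq:tradeoff}
 \boxed{(d-L)\bigl(n-2(d+1)q\bigr)\leq4qd^2.}
\end{equation}
In particular, if $L\geq1$, then $qL\geq\min(M/2,\,n/22)$.
\end{proposition}

\begin{proof}
In the polynomial construction, the input $(t-b_h)^d$ gives a matrix
divisible by $\eps^d$. We will find a substitute for $t$ in any
separation, and then a word whose matrix has large rank but is
divisible by $\eps^d$ on a subspace of small codimension.

We may assume $n>2(d+1)q$. We may also assume $M=dq+1$: pass to the
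subcode vanishing on $M-dq-1$ independent coordinates, and delete
them. This preserves $q$ and the weight bound. Every nonzero word is
still detected by some $\phi_h$, and \eqref{eq:sylvester} holds with
the new length for every $h$ with $\phi_h\ne0$.

Extend the $\eps$-adic absolute value to $K$. Its residue field is
$F$. All vectors carry the maximum norm. For any $h$ with
$\phi=\phi_h\ne0$, write $R_{hi}$ as a product of linear forms
$u_i(y)v_i(z)$ on $K^n$, with $|v_i|=1$ and $u_i$ possibly zero.
A general $z_0\in F^n$ makes every $v_i(z_0)$ a unit, and we rescale
so that these values are $1$. The maps $u,v:K^n\to K^\ell$ then satisfy
\begin{equation}\label{eq:approx}
 \begin{gathered}
 v(z_0)=(1,\ldots,1),\qquad |v(z)|\leq|z|,\\
 \bigl|c\cdot(u(y)v(z))-\phi(c)\,y\cdot z\bigr|
 \leq|\eps|\,|y|\,|z|\qquad(c\in C).
 \end{gathered}
\end{equation}
In particular $|u(y)|\geq|y|$.

\emph{A multiplier.} We claim that there are a set $J_0$ of $f\leq q$
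coordinates, a vector $t\in F^\ell$ in which each value occurs fewer
than $n$ times, and a space $D$ of vectors vanishing on $J_0$, with
\begin{equation}\label{eq:multiplier}
 \dim D\geq n-2-f,\qquad D+tD\subset W.
\end{equation}
Use any $h$ with $\phi_h\ne0$. Among the balls
$P=\{i:|v_i-v_{i_0}|\leq\eta\}$ with at least $n$ elements, choose
one with $\eta$ least. Thus $\eta\leq1$, and the complement $J$ has
at most $\ell-n$ elements. Enlarge $J$ to a set of $M+q-1$ coordinates.
Some $M$ of these are independent on $C$, and each word of the dual
basis of $C$ has at most $q$ nonzero entries in $J$. One of these words,
say $c$, has $\phi(c)\ne0$. Let $J_0$ be its support in $J$.

The vectors $y$ with $y\cdot z_0=0$ and $u(y)|_{J_0}=0$ form a space
$H_0$ of dimension at least $n-1-f>0$. Given $y\in H_0$, choose
$|z|\leq1$ with $|y\cdot z|=|y|$. After subtracting $v_{i_0}(z)z_0$
from $z$, we have $|v_i(z)|\leq\eta$ on $P$. As $c\,u(y)$ vanishes
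on $J$, \eqref{eq:approx} gives
\begin{equation}\label{eq:large}
 |y|\leq\eta\,|u(y)|\qquad(y\in H_0).
\end{equation}
Hence $\eta>0$, and $\eta=|\theta|$ for some $\theta\in K$.

Choose $|z_1|\leq1$ with $v_{i_0}(z_1)=0$ and
$|v_i(z_1)-v_j(z_1)|=|v_i-v_j|$ for all $i,j$. A general vector of
$F^n$, corrected by a multiple of $z_0$, will do. Define vectors of
norm at most one by
\[
 (\sigma_i,\tau_i)=
 \begin{cases}
 (1,\ v_i(z_1)/\theta),&i\in P,\\
 (\theta/v_i(z_1),\ 1),&i\in J.
 \end{cases}
\]
For $y\in H_0$ put $a=u(y)/\sigma$. Then $\sigma a=u(y)v(z_0)$ and
$\tau a=u(y)v(z_1)/\theta$, while $|a|\geq|y|/\eta$ by \eqref{eq:large}.
Thus \eqref{eq:approx} yields
\[
 |c'\cdot(\sigma a)|\leq|\eps|\,|a|\quad(c'\in C),\qquad
 |c'\cdot(\tau a)|\leq|\eps|\,|a|\quad(c'\in\ker\phi).
\]
Reduce the vectors $a$ of norm at most one modulo the maximal ideal.
They give a space $D_0\subset F^\ell$ of dimension $\dim H_0$, with
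$\bar\sigma D_0\perp C$ and $\bar\tau D_0\perp\ker\phi$.
A subspace $D_1\subset D_0$ of codimension at most one has
$\bar\tau D_1\perp C$. Choose $\lambda\in F$ such that
$\rho=\bar\tau-\lambda\bar\sigma$ is nowhere zero, and set
$D=\rho D_1$ and $t=\bar\sigma/\rho$. This gives \eqref{eq:multiplier}.
A level set of $t$ is either $J$ or a ball of radius less than $\eta$,
so it has fewer than $n$ elements. The claim follows.

\emph{A chain of words.} Delete the coordinates in $J_0$ from $C$ to
get a code $C'$, still of dimension $M$. Since $D\perp C'+tC'$,
\begin{equation}\label{eq:growth}
 \dim(C'+tC')\leq(\ell-f)-(n-2-f)=M+q.
\end{equation}
Each successive requirement $t^jg\in C'$ thus imposes at most $q$
conditions on $g\in C'$. As $dq<M$, there are words
$e_0,\ldots,e_d\in C$, with $e_0\ne0$, such that $e_j=t^je_0$ outside
$J_0$. Choose $h$ anew so that $\phi=\phi_h$ is nonzero on $e_0$, and
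let $u,v$ now belong to this $h$. Scale $e_0$ and subtract a constant
from $t$, changing the $e_j$ accordingly, to arrange
\[
 \phi(e_0)=1,\qquad\phi(e_1)=0.
\]

We check that $e_d\ne0$. Otherwise $t$ vanishes on at least $n-f$ of
the undeleted coordinates, and it vanishes on at most $n-1$ in any
case. Its support $Q$ on those coordinates then satisfies
\[
 2q\leq M-1\leq|Q|\leq\ell-n<n-f.
\]
The upper bound and the weight bound give $tC'\cap C'=0$. Since any
$M+q-1$ coordinates have rank $M$, any $2q$ have rank at least $q+1$.
So $\dim tC'\geq q+1$, contrary to \eqref{eq:growth}.

\emph{A contraction.} Put $W_1=(\ker\phi)^\perp\supset W$, a space of
dimension $n+q-1$. Fix a projection $\pi:F^\ell\to W_1$ and extend
scalars to $K$. The coordinates of $1-\pi$ are pairings with words of
$\ker\phi$. Taking $z=z_0$ in \eqref{eq:approx} therefore gives
\begin{equation}\label{eq:projection}
 |u(y)-\pi u(y)|\leq|\eps|\,|y|.
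\end{equation}
Consequently the last inequality of \eqref{eq:approx} holds for
$\pi u$ in place of $u$. The map $\pi u$ is injective, and its image
has codimension $q-1$ in $W_1\otimes K$. The space $D$ has codimension
at most $2q+1$ in $W_1$. Hence
\[
 H=\{y:\pi u(y)\in D\otimes K,\ \ t\,\pi u(y)\in\pi u(K^n)\}
\]
has codimension at most $3q$. Define $T:H\to K^n$ by
$\pi u(Ty)=t\,\pi u(y)$. Because $D$ vanishes on $J_0$,
\begin{equation}\label{eq:shift}
 e_{j+1}\,\pi u(y)=e_j\,\pi u(Ty)\qquad(y\in H,\ 0\leq j<d).
\end{equation}
Pair the case $j=0$ with $v(z)$, where $|z|=1$ and $|Ty\cdot z|=|Ty|$.
The right side has absolute value $|Ty|$, and the left side at most
$|\eps|\,|y|$. We conclude that $|Ty|\leq|\eps|\,|y|$.

The domain of $T^d$ has codimension at most $3qd$. The equation
$u(y)=\pi u(y)$ imposes at most $M-1=qd$ further conditions. On the
resulting subspace, \eqref{eq:shift} gives
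\[
 \bigl|e_d\cdot(u(y)v(z))\bigr|
 =\bigl|e_0\cdot(\pi u(T^dy)v(z))\bigr|\leq|\eps|^d|y|\,|z|
 \qquad(z\in K^n).
\]
So, after a change of basis over the valuation ring, all but at most
$4qd$ rows of $\Phi_h(e_d)$ are divisible by $\eps^d$. Let $m$ be the
rank of this matrix. In the original basis, every $m\times m$ minor
vanishes to order at least $d(m-4qd)$. One of them is a nonzero
polynomial of degree at most $Lm$. Thus $(d-L)m\leq4qd^2$.
Since $e_d\ne0$, \eqref{eq:sylvester} gives $m\geq n-2(d+1)q$, and
\eqref{eq:tradeoff} follows.

For the last assertion, return to the original $M$. If $qL<M/2$,
take $d=2L$ to obtain $n\leq20qL+2q\leq22qL$.
\end{proof}

\section{The threshold for a fixed dot product}

We now fix $n\geq3$ and let $M$ grow. In degree $n-2$,
Proposition~\ref{prop:upper} uses $M+O(1)$ copies. We show that this
is impossible one degree lower.

Fix $\Sigma\subset F^\times$ of size $n^2$, and write
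$S=(S_s)_{s\in\Sigma}$ for a tuple of $n\times n$ matrices over $F$.
Let $G$ be the set of pairs $(S,w)$, with $w\in F$, for which some
matrix polynomial $\Psi(\eps)$ satisfies
\[
 \deg\Psi\leq n-3,\qquad\Psi(0)=wI,\qquad
 \rk\bigl(S_s+\Psi(s)\bigr)\leq1\quad(s\in\Sigma).
\]
This is a constructible cone containing $(0,0)$.

\begin{proposition}\label{prop:limit}
If $(S,w)\in G$ and $(S,w')$ lies in the Zariski closure
$\overline G$, then $w=w'$.
\end{proposition}

\begin{proof}
Suppose $w\ne w'$, and let $\Psi_0$ be a witness for $(S,w)$.
By curve selection there is a solution $(S(x),w(x),\Psi)$ of the
defining conditions over $F((x))$, such that $S(x)$ and $w(x)$ are
power series with constant terms $S$ and $w'$. Put
$\Delta=(\Psi-\Psi_0)/x$. At $\eps=0$ this is a scalar matrix with a
simple pole in $x$. Let $m\geq1$ be the pole order of $\Delta$ in $x$.

For $s\in\Sigma$ we have
\[
 \Delta(s)=\frac{S_s(x)+\Psi(s)}x-\frac{S_s+\Psi_0(s)}x
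 -\frac{S_s(x)-S_s}x.
\]
The third term is regular. The second has rank at most one and at
most a simple pole. The first has rank at most one and hence, by the
equation, a pole of order at most $m$. Expanding by columns shows that
every minor of $\Delta(s)$ has pole order at most $m+1$. The minors of
$\Delta$ have degree less than $n^2$ in $\eps$, so by interpolation they
obey the same bound.

Let $\mathcal R=F[[x,\eps]]$, with maximal ideal $\mathfrak m$.
The module $\{y\in\mathcal R^n:\Delta y\in\mathcal R^n\}$ is isomorphic
to the kernel of the map $(y,y')\mapsto x^m(\Delta y-y')$ between free
modules. It is free, because $\mathcal R$ is regular local of dimension
two. It contains $x^m\mathcal R^n$, so a basis forms a square matrix
$P$ whose determinant is a unit times $x^k$. By the Smith form over
$\mathcal R_{(x)}$, the integer $k$ is the largest pole order of a minor
of $\Delta$. Thus $k\leq m+1$.

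The matrix $\Delta P$ is regular. Setting $\eps=0$ shows that all
entries of $P$ lie in $\mathfrak m$. Those of
$(\det P)\Delta=(\Delta P)\adj P$ therefore lie in $\mathfrak m^{n-1}$.
It follows that $x^m\Delta$ has entries in $\mathfrak m^{n-2}$.
Its value at $x=0$ is then a nonzero polynomial of degree at most $n-3$
divisible by $\eps^{n-2}$, which is absurd.
\end{proof}

\begin{proposition}[Degree threshold]\label{prop:threshold}
For $n\geq3$ there is $\kappa=\kappa(n,F)>0$ such that, if $M+r$ copies
separate $(M,n)$ in degree $n-3$, then
\[
 \boxed{r\geq\kappa\log M.}
\]
\end{proposition}

\begin{proof}
We place $\ell=M+r$ independent vectors on varieties of total degree
exponential in $r$. Apply Proposition~\ref{prop:scalar} with the set
$\Sigma$ above. Extend $c_1,\ldots,c_M$ to a basis of $F^\ell$, and let
$w_1,\ldots,w_\ell$ be the dual basis. Put $z_i=(w_{gi})_{g>M}\in F^r$.
Expanding the solution of \eqref{eq:scalar} at $s$ in this basis gives
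\[
 R_{hi}(s)=\sum_{g\leq M}w_{gi}\Phi_{hg}(s)+S_h(z_i)_s,
\]
where each $S_h$ is linear. Hence $(S_h(z_i),w_{hi})\in G$.
The $\ell$ vectors $\tilde z_i=(z_i,w_{1i},\ldots,w_{Mi})$ are
independent. No $z_i$ is zero, since Proposition~\ref{prop:limit} would
then force $\tilde z_i=0$.

Let $G_0$ be the projection of $G$ that forgets $w$. It is a
constructible cone, so membership in it is determined by the vanishing
pattern of finitely many forms $f_a$. Let $d_0\geq1$ bound the sum of
their degrees. Call an irreducible closed cone $Z\subset F^r$
\emph{good} if every $S_h$ maps its general point into $G_0$.
Suppose that $Z$ is not good, because of the index $h$. Each
$z_i\in Z$ has a different vanishing pattern from the general point.
It is therefore a zero of the product of those $f_a\circ S_h$ that do
not vanish identically on $Z$. Replace $Z$ by the nonzero components of
this hypersurface section. Starting from $F^r$, after at most $r$ rounds
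we cover all the $z_i$ by good cones. By B\'ezout's theorem their total
degree is at most $d_0^r$.

For a good $Z$, consider the closed cone
\[
 \widetilde Z=\{(z,y_1,\ldots,y_M):z\in Z,\
 (S_h(z),y_h)\in\overline G\text{ for all }h\}.
\]
Proposition~\ref{prop:limit} gives $(0,1)\notin\overline G$. So some form
vanishing on $\overline G$ is monic in $w$, say of degree $d_1$, and
$\widetilde Z\to Z$ is finite. By the same proposition, its fibers over
a general point and over each $z_i\in Z$ are single points. A component
$Z'$ dominating $Z$ maps onto $Z$, and so contains $\tilde z_i$ whenever
$z_i\in Z$.

The extension $F(Z')/F(Z)$ is purely inseparable and is generated by
elements of degree at most $d_1$. It is trivial in characteristic zero.
In characteristic $p$ it lies in $F(Z)^{1/p^e}$ for some $p^e\leq d_1$.
In both cases its degree is at most $d_1^r$. As the linear projection
$Z'\to Z$ is finite, $\deg Z'\leq d_1^r\deg Z$. The linear span of an
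irreducible cone $Z'$ has dimension at most
$\deg Z'+\dim Z'-1\leq r\deg Z'$. Summing over the cover gives
\[
 M+r\leq r(d_0d_1)^r.
\]
The constants $d_0,d_1$ depend only on $G$, which proves the claim.
\end{proof}

\section{The consequences for restrictions and for the least degree}
\label{sec:exact}

In degree $0$, Proposition~\ref{prop:scalar} gives matrices $R_{hi}$
over $F$, of rank at most one, with $\sum_ic_{gi}R_{hi}=\delta_{hg}I$.
Diagonal solutions are the private information retrieval codes of
\cite{FVY}, in which every message symbol has $n$ disjoint recovery
sets. Part (i) below extends the squaring argument that Rao and
Vardy~\cite{RV} gave for binary codes of this kind. Part (ii) reduces
to the sampling argument of Katz and Trevisan~\cite{KT}. The reduction
uses Kneser's theorem for codes, in the form proved by Mirandola and
Z\'emor~\cite{MZ}: for nonzero subspaces $U,V\subset F^m$, the span $UV$
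of their products satisfies
\begin{equation}\label{eq:kneser}
 \dim UV\geq\dim U+\dim V-\dim\{a\in F^m:aUV\subset UV\}.
\end{equation}

\begin{proposition}\label{prop:exact}
Suppose that $\ell=M+r$ copies separate $(M,n)$ by restrictions.
\begin{enumerate}
\item[(i)] If $n\geq3$ and $F$ has characteristic $p>0$, then
$M+r\leq\binom{r+p-1}{p}$.
\item[(ii)] If $n=M$, then $\ell\geq3M-O(M/\log M)$, in every
characteristic.
\end{enumerate}
\end{proposition}

\begin{proof}
Keep the dual basis $w_g$, so that $W$ is spanned by the $w_g$ with
$g>M$. Fix $h$, and let $y_{ab}\in F^\ell$ list the $(a,b)$ entries of
the $R_{hi}$. Then $y_{ab}\in\delta_{ab}w_h+W$, and all $2\times2$
minors of $(y_{ab})$ vanish.

For (i), write $W^k$ for the span of $k$-fold products in $W$.
The vectors $\xi=y_{11}-y_{22}$ and $\zeta=y_{11}-y_{33}$ lie in $W$.
The vanishing minors give
\begin{align*}
 y_{11}^2&=\xi\zeta+y_{12}y_{21}+y_{13}y_{31}-y_{23}y_{32}\in W^2,\\
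 y_{11}^3&=\xi y_{11}^2+\zeta y_{12}y_{21}+y_{13}y_{32}y_{21}\in W^3.
\end{align*}
Hence $y_{11}^p\in W^p$. The $M$ vectors $y_{11}$, together with a basis
of $W$, form a basis of $F^\ell$. So do their coordinatewise $p$th
powers, because the determinant is raised to the power $p$.
Thus $\ell=\dim W^p\leq\binom{r+p-1}p$.

For (ii), choose the solution for $h$ with $P=\{i:R_{hi}\ne0\}$ minimal.
Factor $y_{ab}=u_av_b$ on $P$. The $u_a$ and the $v_b$ span spaces
$U,V\subset F^P$ of dimension $M$, and $UV\subset Fw_h+W$.
The last space in \eqref{eq:kneser} is a unital subalgebra, so it is
spanned by the indicators of a partition of $P$. There are at least
$k=2M-r-1$ parts. If the part of $UV$ supported on one of them lay in
$W$, we could delete it from $P$. Every part therefore supports a
vector of $w_h+W$.

We may assume $k\geq2$, so that $\ell<3M$. For each $h$, at least $k/2$
parts have size at most $6M/k$. Retain each coordinate independently
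with probability $1/6$. The classes $w_h+W$ are independent, so the
number of retained coordinates is at least the number of $h$ for which
an entire part is retained. Its expectation is less than $M/2$.
Hence $(1-6^{-6M/k})^{k/2}>1/2$, which gives $k<2\cdot6^{6M/k}$ and
$k=O(M/\log M)$. Finally, $\ell=3M-1-k$.
\end{proof}

For $p=2$ and $n=3$, part (i) reads $M\leq\binom r2$, and the code
in \cite{FVY,RV} shows that this is exact. Index the messages by edges
of a simple graph on $r$ vertices, and store each message and each
vertex sum. An edge can be read directly or through either endpoint,
using three disjoint sets of coordinates. This gives a diagonal
solution, which separates every matched sum after tensoring with
identity maps. We do not know whether the count in (ii) is superlinear.

\begin{corollary}\label{cor:degree}
Let $F$ be algebraically closed and $M,n\geq2$. Let $\delta(M,n)$ be the
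least degree in which $M+n-1$ copies separate every matched sum of $M$
blocks, with a constant map on the shared leg. Then
\[
 \frac{\min(M,n)}{22}-1\leq\delta(M,n)\leq\min(M-1,n-2).
\]
The upper bound is attained if $n\geq4M^2$, and also if $M$ is
sufficiently large in terms of $n$ and $F$.
\end{corollary}

\begin{proof}
The two bounds are Propositions~\ref{prop:upper} and
\ref{prop:tradeoff}, the latter with $q=1$ and $L=\delta(M,n)+1$.
Suppose that degree $M-2$ is possible. For $M\geq3$, take $d=M-1$ in
\eqref{eq:tradeoff} to get $n\leq4(M-1)^2+2M<4M^2$. For $M=2$ we have
$\Phi_{12}=0$, and \eqref{eq:sylvester} gives $n\leq2$. This proves the
first case of equality. The second is trivial for $n=2$. For $n\geq3$
it follows from Proposition~\ref{prop:threshold} as soon as
$\kappa\log M>n-1$.
\end{proof}

\end{document}
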